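# Corrugated Random Features and the Limits of Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Random Features (ORF) are most accurate on nearby points. With $N$ features built from complete orthogonal blocks in high dimension $d$, their mean squared error for the Gaussian kernel at a small distance $z$ is about $z^8/(12N)$. We determine how far this can be lowered. For $(1+\varepsilon)d\le N=o(d^2)$, the least error of any random kernel of rank $N$ is asymptotically $z^8/(24(N-d))$. It is attained by an unbiased construction, Corrugated Random Features, whose inner product has a small fraction of negative signs. The construction matches $q\ge2$ blocks of ORF with about $(q+1)d$ features in place of $2qd$, which no weighted sum of Fourier features can do. Without negative signs, we show that error of order $z^8/N$ requires $(2-o(1))d$ features, and that two or more blocks of ORF can still be strictly improved. At no fixed distance can complete blocks be improved by more than a factor of two.

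## 1 Introduction

Random features replace a kernel by a finite inner product, so that linear algorithms can do the work of kernel machines. We consider the Gaussian kernel $K(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Random Fourier Features [2] estimate it by $\frac1D\sum_{i}\cos(w_i^T(x-y))$ with $D$ Gaussian frequencies. Each frequency supplies a sine and a cosine, so there are $N=2D$ features.

Yu et al. [1] draw the frequencies in orthogonal blocks of size $d$. If $D\le d$ or $d$ divides $D$, the variance at distance $z$ is

$$
\frac1N\Big((1-e^{-z^2})^2-\min(D/d,1)\,z^4e^{-z^2}+o(1)\Big)\qquad(d\to\infty).\tag{1}
$$

They state this as an upper bound, but the expansion in their proof is two-sided. For complete blocks the $z^4$ terms cancel, and the variance at small $z$ falls to $z^8/(12N)$. This raises two questions:

- Can another feature map do better at short range, particularly when $D>d$, the usual setting in practice?
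- Are $2d$ features needed to pass from order $z^4$ to order $z^8$?

To pose them precisely, call a random kernel $\hat K(x,y)=\phi(x)^T\psi(y)$ an *$N$-feature estimator* if $\phi,\psi:\mathbb R^d\to\mathbb R^N$ are jointly measurable random maps and its mean squared error is at most $1$ at every pair. The zero kernel meets this condition. We assume neither smoothness nor unbiasedness. The estimator is *definite* if $\psi=\phi$, and *signed* if $\psi$ is $\phi$ with some coordinates negated. Put

$$
R(\hat K;z)=\sup_{|x-y|\le z}\mathbb E\big(\hat K(x,y)-K(x,y)\big)^2 .
$$

Let $R_{d,N}(z)$ be the infimum over all $N$-feature estimators, and $R^+_{d,N}(z)$ the infimum over definite ones.

**Theorem 1.** *Let $N=o(d^2)$ and $N/d\to\alpha\in(1,\infty]$. Then*

$$
R_{d,N}(z)\sim\frac{z^8}{24\,(N-d)},
$$

*in the sense that the upper and lower limits of the ratio as $d\to\infty$ both tend to $1$ as $z\to0$.*

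Thus ORF can be improved by an unbounded factor when $1<\alpha<2$, and by a factor approaching two when $\alpha$ is large. Section 3 gives the construction and Section 4 the lower bound. Section 5 treats definite estimators.

## 2 Related Works

The analysis of ORF has been extended to other radial kernels [3] and made explicit for frequencies of fixed length [4]. Later improvements couple the lengths [5] or use weighted spherical-radial quadrature [6, 7], where negative weights can already arise. All these trigonometric estimators are weighted sums of cosines. Corollary 2 shows that no such sum improves on $z^8/(12N)$. Keeping one randomly shifted cosine per frequency saves features but increases the variance of independent sampling [8]. Taylor features [9] are accurate only near a chosen center.

Lower bounds for general feature maps have been derived from the rank of perturbed identity matrices [10] and from nuclear norms [11]. The latter work finds the minimax order for the exponential kernel on a ball. These bounds use well-separated points and do not describe the error as $z\to0$.

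| Features | ORF | Best definite estimator | Best estimator |
|---|---|---|---|
| $N\sim\alpha d$, $1<\alpha<2$ | $(1-\frac\alpha2)z^4/N$ | $\Theta_\alpha(z^4/N)$ | $z^8/(24(N-d))$ |
| $N=2d$ | $z^8/(12N)$ | $z^8/(12N)$ | $z^8/(12N)$ |
| $N=2qd$, $2\le q=o(d)$ | $z^8/(12N)$ | at most $\frac{80}{81}\,z^8/(12N)$ | $z^8/(24(N-d))$ |

*Table 1: Leading error as $d\to\infty$ and then $z\to0$. The last two columns are proved here.*

Several of our ideas come from isometric immersions. Corrugation is due to Nash and Kuiper [12]. Cartan [13] proved that a flat $d$-dimensional submanifold of a sphere in $\mathbb R^N$ needs $N\ge2d$, and Lemma 4 is an approximate analogue. Petrunin [14] uses the Gauss equation to bound the curvature of tori in a ball. The example in Theorem 5 is a non-homogeneous flat minimal torus of the kind constructed by Lv, Wang and Xie [15].

We also use two-level Monte Carlo correction [16], a diagonalization familiar from Kac's walk [17], heat-semigroup interpolation [18], and the trace–rank inequality behind the Welch bound [19].

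## 3 Corrugated Random Features

A Fourier pair bends a line into a circle, using two coordinates. At short range only the magnitude of the curvature matters. A curve whose curvature alternates in sign stays close to the line, and so needs only one *additional* coordinate. We bend in many directions this way, paying once for the original $d$ coordinates.

**Theorem 2.** *Let $N/d\to\alpha\in(1,\infty]$ and $\varepsilon>0$. For every sufficiently small $z$ and all large $d$, there is an unbiased signed $N$-feature estimator with at most $\varepsilon N$ negative signs such that*

$$
\limsup_{d\to\infty}\,(N-d)R(\hat K;z)\le(1+\varepsilon)\frac{z^8}{24}.
$$

*Its variance is $O_{\alpha,\varepsilon,z}(1/N)$ uniformly over all pairs in $\mathbb R^d$.*

We first reduce the problem to a fixed dimension $k$. Pad the inputs with zeros to dimension $n=kB$, where $B=\lceil d/k\rceil$. Cut a uniformly random orthogonal $n\times n$ matrix into groups $Q_1,\dots,Q_B$ of $k$ rows. Set $W_b=\rho_bQ_b$ with independent $\rho_b\sim\chi_n$. For a unit vector $u\in\mathbb R^k$, the vector $W_b^Tu$ is standard Gaussian, so

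$$
\mathbb E\cos\big(u^TW_b(x-y)\big)=K(x,y).\tag{2}
$$

A *local kernel* is a uniformly bounded random kernel $\kappa$ on $\mathbb R^k$ such that the law of $\kappa(X,Y)$ depends only on $\Delta=X-Y$. We write $\kappa(\Delta)$ for a variable with this law. A *reference* is a bounded deterministic function $\kappa_0(\Delta)$ with $\mathbb E\kappa_0(W_1(x-y))=K(x,y)$. For $\beta>0$ and $B'=\lceil\beta B\rceil$, define

$$
\hat K(x,y)=\frac1B\sum_{b=1}^B\kappa_b(W_bx,W_by)+\frac1{B'}\sum_{b=1}^{B'}(\kappa_0-\kappa_b')(W_b'x,W_b'y).\tag{3}
$$

Here $\kappa_b,\kappa'_b$ are independent copies of $\kappa$, and the $W_b'$ are independent copies of $W_1$. The second sum removes the bias of the first.

**Lemma 1** (Appendix A.1). *The estimator (3) is unbiased, with variance $O(1/d)$ uniformly in $x,y$. For $g\sim N(0,I_k)$ and any bounded function $c$ on $[0,z]$,*

$$
\limsup_{d\to\infty}dR(\hat K;z)\le k\sup_{r\le z}\Big[\operatorname{Var}\big(\kappa(rg)+c(r)|g|^2\big)+\beta^{-1}\mathbb E\big(\kappa(rg)-\kappa_0(rg)\big)^2\Big].
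$$

*If $\mathbb E\kappa(\Delta)=\kappa_0(\Delta)$ for all $\Delta$, the second sum in (3) and the last term above may both be omitted.*

**Directions.** Write an integer $m\ge1$ as $qk+p$ with $0\le p<k$. Let $u_1,\dots,u_m$ consist of $q$ orthonormal bases and the first $p$ coordinate vectors. Independent random bases have $\mathbb E(u^Tv)^4=3/(k(k+2))$ for vectors from different groups, so we can fix a choice with

$$
\sum_{i,j}(u_i^Tu_j)^4\le m+3m^2/k^2.\tag{4}
$$

The matrix $\Gamma=\frac1m\sum_iu_iu_i^T-I/k$ is diagonal and traceless, with $\operatorname{tr}\Gamma^2=p(1-p/k)/m^2\le1/m$. Put $A=I+\frac12kz^2\Gamma$, with $z$ small enough that $\|A-I\|\le\frac12$. Our local kernel will imitate the polynomial

$$
\pi(\Delta)=1-\frac{\Delta^TA\Delta}{2k}+\frac1{24m}\sum_i(u_i^T\Delta)^4 .
$$

**Corrugation.** Let $\omega=\sqrt{k/m}$ and $0<\eta\le1$. Let $\vartheta$ be a triangle wave with slopes $\pm\omega$ and range $[-\eta,\eta]$. The curve

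$$
\gamma(t)=\int_0^t(\cos\vartheta(a),\sin\vartheta(a))\,da
$$

has unit speed, and its second coordinate is periodic. Starting from $X_0=A^{1/2}X$, set for $i=1,\dots,m$

$$
\tau_i=u_i^TX_{i-1}+\theta_i,\qquad X_i=X_{i-1}+\big(\gamma_1(\tau_i)-u_i^TX_{i-1}\big)u_i,\qquad F_i(X)=\gamma_2(\tau_i).
$$

The shifts $\theta_i$ are independent and uniform over a period of $\vartheta$. To keep the features bounded, fold each coordinate of $X_m$ by a triangle wave with slopes $\pm1$, period $\Lambda$ and an independent uniform shift. Call the results $F_{m+1},\dots,F_{m+k}$, and define

$$
\kappa(X,Y)=1-\frac{|F(X)-F(Y)|^2}{2k}.\tag{5}
$$

With $a=\frac12-\frac{|F|^2}{2k}$, this kernel has the features $F/\sqrt k$, $(a+1)/\sqrt2$ and $(a-1)/\sqrt2$. There are $m+k+2$ of them, and only the last has a negative sign.

**Lemma 2** (Appendix A.2). *The kernel (5) is a local kernel. For a constant $C=C(k,m)$,*

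$$
\|\kappa(\Delta)-\pi(\Delta)\|_{L^2}\le C\Big[\big(\|A-I\|+\eta^2+\sqrt{|\Delta|/\eta}\big)|\Delta|^4+|\Delta|^6+|\Delta|^2\sqrt{|\Delta|/\Lambda}\Big].
$$

*Proof of Theorem 2.* Take $\eta=\sqrt z$, $\Lambda=z^{-4}$ and

$$
\kappa_0(\Delta)=\frac1m\sum_i\cos(u_i^T\Delta)+\Big(1-\frac{z^2}2\Big)\Lambda^2\sum_{j=1}^k\Gamma_{jj}\Big(1-\cos\frac{\Delta(j)}\Lambda\Big).
$$

By (2) and $\operatorname{tr}\Gamma=0$, this is a reference with at most $2m+2k$ signed features. Taylor expansion gives $\kappa_0-\pi=O(|\Delta|^6+|\Delta|^4/\Lambda^2)$. Together with Lemma 2, this shows that $\kappa(rg)$ and $\kappa_0(rg)$ are both within $O(z^{17/4})$ of $\pi(rg)$ in $L^2$, uniformly for $r\le z$.

Let $h_4(t)=t^4-6t^2+3$. Up to a constant and a multiple of $|g|^2$, the variable $\pi(rg)$ equals

$$
\frac{r^4}{24m}\sum_ih_4(u_i^Tg)-\frac{r^2(z^2-r^2)}4\,g^T\Gamma g .
$$

The two terms are uncorrelated, and $\mathbb E\,h_4(u^Tg)h_4(v^Tg)=24(u^Tv)^4$ for unit vectors. By (4), the variance is at most

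$$
\frac{1+3m/k^2}{24m}\big(r^8+3r^4(z^2-r^2)^2\big)\le\frac{1+3m/k^2}{24m}\,z^8 .
$$

The last step uses $3t^2(1-t)^2\le1-t\le1-t^4$ on $[0,1]$. Lemma 1 now gives

$$
\limsup_{d\to\infty}dR(\hat K;z)\le\frac km\Big(1+\frac{3m}{k^2}\Big)\frac{z^8}{24}+O_{k,m,\beta}(z^{33/4}).\tag{6}
$$

For finite $\alpha$, take $m=\lfloor(\alpha-1)k\rfloor-3$ and $\beta=1/(6m+6k+4)$. The second sum in (3) then uses at most $B/2+O(1)$ features. For large $d$ the total is at most $B(\alpha k-\frac12)+O(1)\le N$, with at most $2B$ negative signs. Choosing $k$ large and then $z$ small proves the claim.

For $\alpha=\infty$, average $\lfloor N/\lceil\alpha_0d\rceil\rfloor$ independent copies of the estimator for a large finite $\alpha_0$. This loses only the factor $\alpha_0/(\alpha_0-1)$. ∎

The estimator above is tuned to $z$. To match complete blocks of ORF, whose short-range error is $z^8/(24qd)$, no tuning is needed.

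**Corollary 1.** *For each integer $q\ge1$ and $\varepsilon>0$, there are unbiased signed estimators, independent of $z$, with at most $(q+1+\varepsilon)d$ features for large $d$, uniformly $O(1/d)$ variance, and*

$$
\limsup_{z\to0}\,\limsup_{d\to\infty}\ \frac{24qd\,R(\hat K;z)}{z^8}\le1+\varepsilon .
$$

*Proof.* Take $m=qk$, so that $\Gamma=0$ and $A=I$. Rotate the directions so that the last basis is the standard one. Replace the last $k$ corrugations and the folding by the map $t\mapsto(\cos\omega t,\sin\omega t)/\omega$ on each coordinate of $X_{m-k}$. Then $F$ is still bounded and has $m+k$ coordinates.

Each circle shortens a squared increment $t^2$ by $\omega^2t^4/12+O(t^6)$, as a corrugation does. So the proof of Lemma 2 applies, without the term containing $\Lambda$. For fixed $\eta$, (6) holds with remainder $O_{k,m,\beta}(\eta^2z^8)+o(z^8)$. Keep $\beta$ as above, and choose $k$ large and then $\eta$ small. ∎

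## 4 Optimality Among All Feature Maps

The following bounds apply to every estimator. The first, together with Theorem 2, proves Theorem 1.

**Theorem 3** (Appendix B). *Let $N=o(d^2)$ and $N/d\to\alpha\in(1,\infty]$. For every $z>0$,*

$$
\liminf_{d\to\infty}\,(N-d)R_{d,N}(z)\ge\frac{z^8e^{-z^2}}{24\,\big(1+z^2/(\alpha-1)\big)^2},\tag{7}
$$

$$
\liminf_{d\to\infty}\,NR_{d,N}(z)\ge e^{-z^2}\sum_{j\ge4}\frac{z^{2j}}{j!}.\tag{8}
$$

The proof smooths the estimator and forms the matrix of its first and second derivatives in each argument. This matrix has rank at most $N$. Matching the quadratic term of $K$ uses up rank $d$, which leaves $N-d$ for the quartic term.

For complete blocks, the bracket in (1) tends to $2e^{-z^2}\sum_{j\ge4,\ j\text{ even}}z^{2j}/j!$, which is increasing in $z$. By (8), ORF is therefore within a factor of two of optimal at every distance, and the factor tends to one as $z\to\infty$.

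The same proof shows that the gain in Section 3 is out of reach of quadrature.

**Corollary 2** (Appendix B). *Let $D\to\infty$ with $D=o(d^2)$. Every estimator $c_0+\sum_{i=1}^Dc_i\cos(w_i^T(x-y))$, with arbitrary random real weights and frequencies, satisfies $\liminf_d DR(\hat K;z)\ge z^8e^{-z^2}/24$.*

## 5 Definite Random Features

Below $2d$ features, the negative signs in Theorem 2 are necessary.

**Theorem 4** (Appendix C). *For every $\alpha<2$ there is $c_\alpha>0$ such that, if $N\le\alpha d$, then for every $z>0$,*

$$
\liminf_{d\to\infty}\,dR^+_{d,N}(z)\ge c_\alpha z^4e^{-z^2}.
$$

So one block of ORF is asymptotically the smallest definite feature map with error of order $z^8/d$. With two or more blocks, however, ORF is not optimal even among definite maps.

**Theorem 5.** *If $N\ge8\lceil d/3\rceil$, there is an unbiased definite $N$-feature estimator, independent of $z$, with*

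$$
\limsup_{d\to\infty}NR(\hat K;z)\le\frac{80}{81}\cdot\frac{z^8}{12}+O(z^{10})\qquad(z\to0).
$$

*Proof.* Pad the inputs to dimension $3\lfloor N/8\rfloor$ and take $k=3$. For $l=0,1,2,3$ let $v_l=(0,\cos\frac{l\pi}4,\sin\frac{l\pi}4)$. With $\theta$ uniform on $[0,2\pi)$, put $a=X(1)/\sqrt3+\theta$ and $b_l=\sqrt{2/3}\,v_l^TX$. Map $X$ to

$$
\tfrac1{\sqrt2}\big(e^{ib_0}\cos a,\ e^{ib_1}\sin a,\ e^{ib_2}\cos a,\ e^{ib_3}\sin a\big)\in\mathbb C^4=\mathbb R^8 .
$$

The resulting local kernel is

$$
\kappa(\Delta)=\frac18\sum_w\cos(w^T\Delta)+\frac{\cos\Theta}4\sum_l(-1)^l\cos\big(\sqrt{2/3}\,v_l^T\Delta\big).
$$

Here $\Theta$ is a uniform angle, and $w$ runs over the eight unit vectors $\pm e_1/\sqrt3+\sqrt{2/3}\,v_l$. The mean of $\kappa$ is a reference by (2).

We have $\frac18\sum_www^T=I/3$ and $\sum_l(-1)^lv_lv_l^T=0$. Hence, up to a constant, a multiple of $|g|^2$ and an error $O(r^6|g|^6)$, the variable $\kappa(rg)$ equals

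$$
\frac{r^4}{24}\Big[\frac18\sum_wh_4(w^Tg)+\frac{\cos\Theta}9\sum_l(-1)^lh_4(v_l^Tg)\Big].
$$

Direct calculation gives

$$
\frac1{64}\sum_{w,w'}(w^Tw')^4=\frac1{81}+6\cdot\frac19\cdot\frac49\cdot\frac12+\frac{16}{81}\cdot\frac38=\frac{19}{81},\qquad\sum_{l,l'}(-1)^{l+l'}(v_l^Tv_{l'})^4=2 .
$$

The variance is therefore $\frac{20}{81}\cdot\frac{r^8}{24}+O(r^{10})$. The last part of Lemma 1 bounds $\limsup NR$ by eight times this value at $r=z$. ∎

## 6 Conclusions

We have found the exact short-range error of rank-$N$ approximation to the high-dimensional Gaussian kernel for $(1+\varepsilon)d\le N=o(d^2)$. After the first orthogonal block, each further frequency needs only one feature. Definite maps cannot reach order $z^8$ with fewer than about $2d$ features, whereas signed maps reach it just above $d$.

These results are asymptotic, and we do not claim that the constructions improve on ORF at moderate distances or in small dimensions. The best definite constant for $q\ge2$ blocks remains open. Relative to ORF, it lies between $q/(2q-1)$ and $80/81$.

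## Appendix A. Variance of Corrugated Random Features

### A.1 Proof of Lemma 1

Unbiasedness follows from the definition of a reference. Let $r=|x-y|$ and write $Q_b(x-y)=rv_b$, where $(v_1,\dots,v_B)$ is uniform on the unit sphere. Put

$$
T_b=|v_b|^2,\qquad f_b=\kappa_b(W_bx,W_by)+c(r)\rho_b^2T_b .
$$

Given all the $T_b$, the $f_b$ are independent, and the law of $f_b$ depends only on $T_b$. Hence $\operatorname{Cov}(f_1,f_2)=\operatorname{Cov}(\bar f(T_1),\bar f(T_2))$, where $\bar f(T_1)=\mathbb E[f_1\mid T_1]$.

For $B\ge3$ we have $T_2=(1-T_1)U$, with $U\sim\mathrm{Beta}(k/2,(B-2)k/2)$ independent of $T_1$. The self-adjoint operator $f\mapsto\mathbb E[f(T_2)\mid T_1]$ is thus triangular on polynomials, which are dense. Its eigenvalues are $(-1)^j\mathbb EU^j$. For $j\ge1$ these are at most $\mathbb EU^2\le3/(B-1)^2$. Therefore

$$
\operatorname{Var}\Big(\frac1B\sum_bf_b\Big)\le\Big(1+\frac3{B-1}\Big)\frac{\operatorname{Var}f_1}B .
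$$

The sum $\sum_b\rho_b^2T_b$ has conditional mean $n$ and variance $2n\sum_b\mathbb ET_b^2=O(1)$. Removing the terms $c(r)\rho_b^2T_b$ thus changes the standard deviation of the average by $O(1/d)$. The second sum in (3) is an independent average of i.i.d. bounded variables. Taking $c=0$ gives the uniform bound.

The density of $\sqrt n\,v_1$ is proportional to $(1-|t|^2/n)_+^{(n-k-2)/2}$, and $\rho_1/\sqrt n\to1$. By Scheffé's lemma, $\rho_1v_1\to g$ in total variation. Its eighth moments are bounded, as are $\kappa$, $\kappa_0$ and $c$. All the first and second moments involved therefore converge to their Gaussian values, uniformly in $r\le z$. ∎

### A.2 Proof of Lemma 2

Run the construction on $X$ and $Y$, and put $\Delta_i=X_i-Y_i$ and $t_i=u_i^T\Delta_{i-1}$. Given the earlier steps, $\tau=\tau_i(Y)$ is uniform modulo the period. Both $\Delta_i$ and $F_i(X)-F_i(Y)$ depend only on $\Delta_{i-1}$ and this phase. The same holds for the folds, so $\kappa$ is a local kernel.

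Step $i$ gives $|\Delta_{i-1}|^2=|\Delta_i|^2+(F_i(X)-F_i(Y))^2+\delta_i$, where

$$
\delta_i=t_i^2-|\gamma(\tau+t_i)-\gamma(\tau)|^2=\int_\tau^{\tau+t_i}\!\!\int_\tau^{\tau+t_i}\big(1-\cos(\vartheta(a)-\vartheta(b))\big)\,da\,db .
$$

Always $0\le\delta_i\le\omega^2t_i^4/12$. If the interval contains no corner of $\vartheta$, then $\delta_i=\omega^2t_i^4/12+O(t_i^6)$. It contains a corner with conditional probability at most $\omega|t_i|/(2\eta)$.

Moreover $|\Delta_i|\le|\Delta_0|$ and $|\Delta_i-\Delta_{i-1}|\le\eta^2|t_i|/2$. Hence

$$
t_i=u_i^T\Delta+O\big((\|A-I\|+\eta^2)|\Delta|\big).
$$

Folding reduces $|\Delta_m|^2$ by some $\delta'\in[0,|\Delta_m|^2]$, which is nonzero with probability $O(|\Delta|/\Lambda)$. Summing over the steps,

$$
\kappa(X,Y)=1-\frac{\Delta^TA\Delta}{2k}+\frac{\delta'+\sum_i\delta_i}{2k}.
$$

Since $\omega^2/(24k)=1/(24m)$, the estimate follows. ∎

## Appendix B. Proof of Theorem 3

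### B.1 Notation and reduction

We write $|\cdot|$ for the Euclidean norm of any tensor. Consider a sequence of estimators with $R=R(\hat K;z)$. After passing to a subsequence we may assume $NR=O(1)$, since otherwise there is nothing to prove.

Let $\ell=d^4$, $\tilde K(x,y)=\hat K(x\bmod\ell,\ y\bmod\ell)$ and $\mathcal E=\tilde K-K$. Then $\mathbb E\tilde K^2\le4$ and $\mathbb E\mathcal E^2\le9$ at every pair. Almost surely $\tilde K$ is an $L^2$ kernel of rank at most $N$ on the torus, and hence a sum of $N$ products of $L^2$ functions.

Let $x$ be uniform on $[0,\ell)^d$ and $y_t=x+\sqrt{t/d}\,g$ with $g\sim N(0,I_d)$. Write $\|f\|_t^2=\mathbb E|f(x,y_t)|^2$, averaging also over the estimator. Fix $0<s_0<z^2$. For $t\le s_0$, the point $y_t$ leaves the cube with probability at most $\sqrt{td}/\ell$, and $|y_t-x|>z$ with probability $e^{-\Omega(d)}$. Thus

$$
\|\mathcal E\|_t^2\le R':=R+O(d^{-3})\qquad(0\le t\le s_0).
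$$

In particular, $\mu(t):=\mathbb E\tilde K(x,y_t)$ converges to $e^{-t/2}$ uniformly on $[0,s_0]$.

Put $\partial=\nabla/\sqrt d$, $L=\frac12\sum_i\partial_i^2$ and $P_t=e^{tL}$, so that $P_t$ is convolution with $N(0,tI/d)$. For $a,b>0$ define the $d^i\times d^j$ matrix

$$
f^{ij}=f^{ij}_{a,b}=\partial_x^i\,\partial_y^j\,P_a^xP_b^yf .
$$

After averaging over $x$, the derivative $\partial_x$ acts as $-\partial_y$ on kernels that are periodic under simultaneous translation. Therefore

$$
\mathbb E\operatorname{tr}\tilde K^{22}_{a,b}(x,y_r)=4\mu''(a+b+r).\tag{9}
$$

The Fourier measure of $P_a^xP_b^yK$ is dominated by $N(0,I_d)$. For independent standard Gaussians $w,w'$, this gives the pointwise bound

$$
|K^{ij}|^2\le d^{-(i+j)}\,\mathbb E|w^Tw'|^{i+j}=O(d^{-(i+j)/2}).\tag{10}
$$

With $h=x-y$ and $\nu=1+(a+b)/d$, we also have

$$
K^{11}=d^{-1}\nu^{-d/2}e^{-|h|^2/(2\nu)}\big(I/\nu-hh^T/\nu^2\big).
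$$

Since $|x-y_r|^2$ has mean $r$ and variance $2r^2/d$, it follows that, uniformly for $a+b+r\le s_0$,

$$
\big\|K^{11}-e^{-(a+b+r)/2}I/d\big\|_r^2=O(d^{-2}).\tag{11}
$$

**Lemma 3.** *For $i,j\in\{1,2\}$ and $s\le s_0$,*

$$
\iint_{a,b>0,\ a+b<s}a^{i-1}b^{j-1}\,\|\mathcal E^{ij}_{a,b}\|_{s-a-b}^2\,da\,db\le R'.
$$

*Proof.* Differentiating $P_{s-b}|P_bf|^2$ in $b$ gives

$$
P_s|f|^2-|P_sf|^2=\int_0^sP_{s-b}|\partial P_bf|^2\,db .
$$

Drop the term $|P_sf|^2$. For $j=2$, apply the resulting inequality once more to the integrand. In both cases,

$$
P_s|f|^2\ge\int_0^sb^{j-1}P_{s-b}|\partial^jP_bf|^2\,db .
$$

Use this first in the variable $y$. The pairs $(x,y_t)$ and $(y_t,x)$ have the same law modulo simultaneous translation by periods. So we may then use it in $x$, with time $s-b$. ∎

### B.2 Proof of (7)

Apply the mean value theorem to second differences of $\mu$, with a step that tends to zero slowly enough. This gives times $s=s_d\le s_0$ with $s\to s_0$ and $4\mu''(s)\to e^{-s_0/2}$.

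A square matrix $M$ of rank at most $N$ has trace at most the sum of its $N$ largest singular values. Hence

$$
|M|^2-2\zeta\operatorname{tr}M+N\zeta^2\ge0\qquad(\zeta\ge0).\tag{12}
$$

Take $\lambda^2=d/(N-d)$, $\zeta=e^{-s/2}/(N-d)$ and

$$
M=\begin{pmatrix}\lambda^2\tilde K^{11}&\lambda\tilde K^{12}\\ \lambda\tilde K^{21}&\tilde K^{22}\end{pmatrix}.
$$

Each product in $\tilde K$ contributes a matrix of rank at most one to $M$, so (12) applies. Completing the square in the first block yields

$$
\lambda^4|\tilde K^{11}-e^{-s/2}I/d|^2+\lambda^2|\tilde K^{12}|^2+\lambda^2|\tilde K^{21}|^2+|\tilde K^{22}|^2\ge2\zeta\operatorname{tr}\tilde K^{22}-(N-d)\zeta^2 .
$$

Take expectations at $(x,y_r)$ with $r=s-a-b$. By (9), the right side becomes $(e^{-s_0}+o(1))/(N-d)$. By (10), (11) and $N=o(d^2)$, the left side with $K$ in place of $\tilde K$ has expectation $o(1/N)$. The triangle inequality now gives, uniformly in $a$ and $b$,

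$$
\sum_{i,j=1}^2\lambda^{2(4-i-j)}\|\mathcal E^{ij}\|_r^2\ge\frac{e^{-s_0}-o(1)}{N-d}.
$$

Multiply by $ab$ and integrate over $a+b<s$. Since $ab\le s^{4-i-j}a^{i-1}b^{j-1}$, Lemma 3 gives

$$
(1+\lambda^2s)^2R'\ge\frac{s^4}{24}\cdot\frac{e^{-s_0}-o(1)}{N-d}.
$$

Let $d\to\infty$ and then $s_0\uparrow z^2$. ∎

### B.3 Proof of (8)

Modulo periods, $(x,y_r)$ has the law of $(x+u,x+v)$ with independent $u,v\sim N(0,rI/(2d))$. Fix $x$ and the estimator. The matrix kernel $\tilde K^{22}(x+u,x+v)$ defines an operator of rank at most $N$ on vector-valued Gaussian $L^2$. Its trace is $\mathbb E_u\operatorname{tr}\tilde K^{22}(x+u,x+u)$, and its squared Hilbert–Schmidt norm is at least its squared trace divided by $N$.

By Jensen's inequality and (9),

$$
\|\tilde K^{22}_{a,b}\|_r^2\ge\frac{(4\mu''(a+b))^2}N .
$$

Integrate against $ab$, with $r=s_0-a-b$. Lemma 3 and (10) give

$$
NR+o(1)\ge\int_0^{s_0}\frac{t^3}6\,(4\mu''(t))^2\,dt .
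$$

As $4\mu''\to e^{-t/2}$ in distributions on $(0,s_0)$, lower semicontinuity of the weighted $L^2$ norm yields

$$
\liminf NR\ge\int_0^{s_0}\frac{t^3e^{-t}}6\,dt=e^{-s_0}\sum_{j\ge4}\frac{s_0^j}{j!}.
$$

Let $s_0\uparrow z^2$. ∎

### B.4 Proof of Corollary 2

The estimator is shift-invariant, so we can take $\tilde K=\hat K$, and we may assume $DR=O(1)$. The matrix $\hat K^{22}$ is a linear combination of the $D$ matrices $w_i^{\otimes2}(w_i^{\otimes2})^T$. Repeat B.2 with $M=\hat K^{22}$, rank bound $D$ and $\zeta=e^{-s/2}/D$. This gives $\|\mathcal E^{22}\|_r^2\ge(e^{-s_0}-o(1))/D$, and Lemma 3 finishes the proof. ∎

## Appendix C. Proof of Theorem 4

For a random periodic tensor field $X$, write $\|X\|^2=\mathbb E|X(x)|^2$. We use the following approximate form of Cartan's obstruction.

**Lemma 4.** *Let $f:\mathbb R^d\to\mathbb R^N$ be a sequence of random smooth periodic maps, with $J=\partial f$ and $G=J^TJ$. Suppose that*

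$$
\|\partial^pf\|\to1\quad(1\le p\le5),\qquad\|(2L+1)J\|\to0,\qquad d\,\|G-I/d\|^2\to0 .
$$

*Then $\liminf N/d\ge2$.*

*Proof.* We may assume $N=O(d)$. Let $|\cdot|_*$ be the nuclear norm, and write $X\approx Y$ if $\mathbb E|X-Y|_*\to0$. Let $H=\partial^2f$, an $N\times d^2$ matrix whose rows we regard as symmetric $d\times d$ matrices. Let $S$ be the sum of the squares of these matrices, and let $T=H^TH$.

We use four elementary facts:

- $L(X^TY)=(LX)^TY+X^TLY+\sum_i(\partial_iX)^T\partial_iY$.
- $|X^TY|_*\le|X||Y|$, and $|X|_*\le\sqrt d\,|X|$ if $X$ has $d$ rows.
- $\mathbb E|X-P_tX|_*\le t\,\mathbb E|LX|_*$, since $P_t$ is an averaging operator.
- $\|\partial^pP_tX\|\le C_pt^{-p/2}\|X\|$ and $\|LX\|=\frac12\|\partial^2X\|$, by Fourier series.

They show that $L^2G$, $L(J^TH)$ and $LT$ have bounded expected nuclear norm.

*Step 1: $J^TH\approx0$ and $S\approx I/d$.* With subscripts on $f$ denoting $\partial$-derivatives,

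$$
2f_i\cdot f_{jk}=\partial_jG_{ik}+\partial_kG_{ij}-\partial_iG_{jk}.\tag{13}
$$

Let $X$ be $J^TH$ or $LG$. Each has $d$ rows and is given by derivatives of $G-I/d$, so $P_tX\approx0$ for every fixed $t$. Also $\mathbb E|X-P_tX|_*=O(t)$. Hence $X\approx0$. Finally,

$$
LG=S+(LJ)^TJ+J^TLJ\approx S-G,
$$

so $S\approx G\approx I/d$.

*Step 2: reducing the rank of $H$.* Let $\Pi$ project onto the left singular vectors of $J$ with singular value at least $(2d)^{-1/2}$. Its rank is at least $d-4d^2|G-I/d|^2$, which is $d-o(d)$ in expectation. Moreover,

$$
\mathbb E|\Pi H|_*\le\sqrt{2d}\ \mathbb E|J^TH|_*=o(\sqrt d).
$$

Let $\Pi'$ project onto the left singular vectors of $\Pi H$ with singular value above $d^{-1/2}$. Then $\operatorname{rank}\Pi'\le\sqrt d\,|\Pi H|_*$ and $|(\Pi-\Pi')H|^2\le|\Pi H|_*/\sqrt d$. So $H_1=(I-\Pi+\Pi')H$ satisfies

$$
\|H-H_1\|\to0,\qquad\mathbb E\operatorname{rank}H_1\le N-d+o(d).
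$$

Because $I-\Pi+\Pi'$ is an orthogonal projection, the squares of the rows of $H_1$ sum to a matrix $\preceq S$.

Put $V=\max(dS,I)^{-1/2}$, and obtain $H_2$ by replacing each row $M$ of $H_1$ by $VMV$. This does not increase the rank. The squares of the new rows sum to a matrix $\preceq VSV\preceq I/d$, and

$$
|H_1-H_2|^2\le4\operatorname{tr}\big((I-V)^2S\big)\le4|S-I/d|_* .
$$

Thus $T'=H_2^TH_2$ satisfies $T'\approx T$ and $\mathbb E\operatorname{tr}T'\to1$.

*Step 3: a test tensor.* After an orthogonal change of rows,

$$
T'=\sum_{a=1}^r\operatorname{vec}(M_a)\operatorname{vec}(M_a)^T,\qquad r=\operatorname{rank}H_2,
$$

where the $M_a$ are symmetric, mutually orthogonal in the Frobenius inner product, and satisfy $\sum_aM_a^2\preceq I/d$. Put $\xi_a=d|M_a|^2$ and

$$
Z=d\sum_a\min(1,2/\xi_a)\operatorname{vec}(M_a)\operatorname{vec}(M_a)^T .
$$

Then $Z$ has operator norm at most $2$, and $|Z|^2\le4N$.

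Define $X^\sharp_{ij,kl}=X_{ik,jl}$. Then $Z^\sharp=d\sum_a\min(1,2/\xi_a)\,M_a\otimes M_a$. This has operator norm at most $1$, because $\pm2M\otimes M\preceq M^2\otimes I+I\otimes M^2$.

Since $\xi\min(\xi,2)\ge2\xi-1$, we have

$$
\langle Z,T'\rangle\ge2\operatorname{tr}T'-r/d,\qquad\langle Z^\sharp,T'\rangle\le\operatorname{tr}T' .
$$

Using Step 2, we conclude that

$$
\mathbb E\langle Z-Z^\sharp,T\rangle\ge2-N/d-o(1).\tag{14}
$$

*Step 4: the Gauss equation.* We have

$$
(T-T^\sharp)_{ij,kl}=\partial_j(f_i\cdot f_{kl})-\partial_k(f_i\cdot f_{jl}).
$$

By (13), this is a combination of six index permutations of $\partial^2G$. For fixed $t$, it follows that $\|P_t(T-T^\sharp)\|=o(d^{-1/2})$. Therefore

$$
\mathbb E\langle Z-Z^\sharp,P_tT\rangle=\mathbb E\langle Z,P_t(T-T^\sharp)\rangle\to0 .
$$

Replacing $P_tT$ by $T$ changes the left side by at most $3t\,\mathbb E|LT|_*=O(t)$. As $t$ is arbitrary, the left side of (14) tends to zero. ∎

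*Proof of Theorem 4.* By adding zero features we may assume $1<\alpha<2$ and $N=\lfloor\alpha d\rfloor$. Use the reduction in B.1 with $s=s_0$, and let $\phi$ be the periodized feature map. Because the estimator is definite, Parseval's identity gives

$$
\mu(t)=\int_0^\infty e^{-t\lambda/2}\,d\sigma(\lambda),
$$

where $\sigma\ge0$ is the averaged spectral measure of $\phi$ for $-2L$. For $t=s/2$,

$$
\int(e^{-t\lambda/2}-e^{-t/2})^2\,d\sigma=\mu(2t)-2e^{-t/2}\mu(t)+e^{-t}\mu(0)\to0 .
$$

Since also $\mu(0)\to1$, the measure $\sigma$ converges weakly to the unit mass at $1$. Hence $f=e^{s/4}P_{s/2}\phi$ satisfies

$$
\|\partial^pf\|^2=\int\lambda^pe^{s(1-\lambda)/2}d\sigma\to1,\qquad\|(2L+1)\partial f\|^2=\int\lambda(1-\lambda)^2e^{s(1-\lambda)/2}d\sigma\to0 .
$$

Its metric is $G(x)=e^{s/2}\tilde K^{11}_{s/2,s/2}(x,x)$. For independent standard Gaussians $g,g'$, the coefficients of

$$
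\mathcal E\big(x+\sqrt{s/(2d)}\,g,\ x+\sqrt{s/(2d)}\,g'\big)
$$

against the orthonormal functions $g_ig'_j$ form the matrix $\frac s2\mathcal E^{11}_{s/2,s/2}(x,x)$. Bessel's inequality and (11) give

$$
d\,\|G-I/d\|^2\le4e^ss^{-2}\,dR+o(1).\tag{15}
$$

Suppose no constant $c_\alpha$ exists. Then for each $j$ there is a $z$, and there are definite estimators in arbitrarily large dimensions, with $dR\le z^4e^{-z^2}/j$. Choose $s$ close to $z^2$. Then choose $d=d_j\ge j$ so large that the right side of (15) is at most $5/j$ and the other quantities in Lemma 4 are within $1/j$ of their limits. The resulting sequence satisfies the hypotheses of Lemma 4 with $N/d\le\alpha<2$, a contradiction. ∎
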